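# Sharp noise thresholds for unconstrained thresholding segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much noise Berkels' unconstrained segmentation model tolerates when its grey values are obtained from the same functional. We consider a bounded image with independent, identically distributed, centered pixel noise of variance $s$ and finite fourth moment. Let $D_r$ be the $L^r$ distance of the clean image from the constants. At high resolution, and for perimeter weights well above the pixel size, the model collapses exactly to the constant $\frac12$. This state is the only global 2-phase minimizer if $s>3D_2^2$, the only 2-phase fixed point if $s>3D_4^2$, and the only fixed point of each multiphase model if $s>3D_\infty^2$. The constant 3 is optimal in all three statements, and so are the exponents 2 and 4. For unbounded noise, no choice of the weight repairs the 2-phase model. For binary images and slowly vanishing weights, global minimizers recover the object up to an exact critical variance, while Mumford-Shah minimizers recover it at every variance. Small objects are recovered by local minimizers long after the global ones have lost them. Finally, joint 2-phase minimization approximates the Mumford-Shah minimum within a sharp factor of 2.

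## 1 Introduction

Piecewise constant Mumford-Shah segmentation [1] asks for a partition of an image together with a grey value for each segment. For two phases and fixed grey values, Berkels [2] showed that an optimal partition results from thresholding the minimizer $u$ of an unconstrained convex energy. For unknown grey values he lists two updates. The *hard* formula averages the image over the thresholded segments. The *soft* formula averages it with the weights $u^2$ and $(1-u)^2$, which makes the whole method an alternating minimization of one functional. He reports that the soft formula is less prone to local minima, and he shows an accurate segmentation of a heavily perturbed image.

We ask how much noise this method can take. One expects a finer resolution to compensate for any amount of independent noise, because the perimeter term averages over more and more pixels. We show that with the soft formula there is instead a finite noise level above which the method returns a single segment. For a binary image of unit contrast whose object fills half of the domain, the critical standard deviation is exactly $\sqrt3/2$. For an object of small area fraction $\mu$, the global minimizer fails at a standard deviation asymptotic to $\mu^{1/2}$, while correct local minimizers survive up to the order $\mu^{1/4}$. Between these levels the method can only succeed by missing the global minimum.

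### 1.1 Related work

Chan, Esedoḡlu and Nikolova [3] reduced 2-phase segmentation with fixed grey values to a constrained convex problem. The unconstrained model of [2] rests on results of Chambolle [4], and its multiphase version follows Vese and Chan [5]. Berkels, Effland and Rumpf [6] derived a posteriori error estimates from it, again for fixed grey values.

Aue and Lee [7] proved consistency of segmentations selected by information criteria. Caroccia, Chambolle and Slepčev [8] showed that bounded centered noise only adds its variance to the Γ-limit of Mumford-Shah functionals on graphs, so that it causes no bias. The same averaging occurs below, but here the variance is multiplied by a function of $u$.

The 2-phase fidelity term of [2] is the fuzzy $c$-means objective with exponent two [9], which also appears in the active contours of Krinidis and Chatzis [10]. Yu, Cheng and Huang [11] analyzed when the fuzzy $c$-means state with all centers at the mean is locally stable. Condition (9) below is the counterpart of their criterion. Costa and Thompson [12] study such a collapse for kernel clustering. Our statements are global, and for small objects the collapsed state becomes locally stable long before it becomes the only fixed point.

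For clustering with an entropy term, Rose, Gurewitz and Fox [13] found a critical temperature for the stability of the mean. In that setting, Felix Arredondo et al. [14] prove convexity and uniqueness of the stationary point above a temperature determined by the diameter of the data. This is the closest global result we know, and Lemma 6 is of the same kind. The model of [2] has no temperature parameter, and it is the noise that takes on this role.

## 2 The model at high resolution

We begin with the functional and the noise model. Let $\Omega=(0,1)^k$, $u_0\in L^\infty(\Omega)$ and $\nu>0$. For $u\in BV(\Omega;[0,1]^n)$ we always write $v_i:=2u_i-1$. For labels $\sigma\in\{\pm1\}^n$ and grey values $c=(c_\sigma)$, the $2^n$-phase energy of [2] is

$$E[u,c]:=\int_\Omega\sum_\sigma p_\sigma(u)^2(u_0-c_\sigma)^2\,\mathrm dx+\nu\operatorname{TV}(u),\qquad p_\sigma(u):=\prod_{i=1}^n\frac{1+\sigma_iv_i}{2},\tag{1}$$

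where $\operatorname{TV}(u):=\sum_i|Du_i|(\Omega)$. Restricting the values to $[0,1]$ is harmless, since truncation does not increase $E$. For $n=1$ the weights are $u^2$ and $(1-u)^2$, and $E_{\mathrm{MS}}[\Sigma,c]:=E[\chi_\Sigma,c]$ is the Mumford-Shah energy.

**Theorem 1 ([2, Theorem 3], cf. [6, Proposition 2.1]).** *If $n=1$ and $u$ minimizes $E[\cdot,c]$, then $\{u>\frac12\}$ minimizes $E_{\mathrm{MS}}[\cdot,c]$.*

The degenerate case $c_+=c_-$ is included, because $u$ is then constant.

We call $(u,c)$ a *partial minimizer* if $E$ cannot be decreased by changing only $c$ or only one $u_i$. These pairs are the fixed points of alternating minimization with the soft formula $c_\sigma=\int p_\sigma^2u_0/\int p_\sigma^2$. They include all local and global minimizers. They also include the *collapsed pair*, given by $u_i\equiv\frac12$ and $c_\sigma=\bar u_0:=\int_\Omega u_0\,\mathrm dx$.

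Fix a non-constant clean image $g\in L^\infty(\Omega)$ with mean $\bar g$, and set

$$D_r:=\min_{t\in\mathbb R}\|g-t\|_{L^r(\Omega)},\qquad\text{so that}\quad D_2\le D_4\le D_\infty .$$

Let $(\xi_z)_{z\in\mathbb N^k}$ be independent and identically distributed with mean zero, variance $s>0$ and finite fourth moment. The image observed on $N^k$ pixels is

$$u_0:=g+\xi^N,\qquad \xi^N(x):=\xi_{\lceil Nx\rceil}.$$

All statements about large $N$ hold on the event of probability one from the next lemma. We fix a realization in this event, so weights and minimizers may depend on the noise. Subsequences are not relabeled.

**Lemma 1.** *Almost surely, the functions $(\xi^N)^4$ are uniformly integrable and the following holds. If $w_N\in BV(\Omega;\mathbb R^l)$ are uniformly bounded and $\operatorname{TV}(w_N)=o(N)$ along a sequence $N\to\infty$, then along a subsequence the distribution of $(g,w_N,\xi^N)$ under Lebesgue measure converges weakly to that of a random vector $(G,W,\Xi)$. Here $\Xi$ has the noise distribution and is independent of $(G,W)$.*

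*Proof.* The strong law of large numbers for $\xi_z^4\chi_{\{|\xi_z|>M\}}$, $M=0,1,\dots$, gives uniform integrability and hence tightness.

Take $\psi$ from a countable dense subset of $C_0(\mathbb R)$ and put $\psi_0:=\psi-\mathbb E\psi(\xi_z)$. For $L\in\mathbb N$, group the pixels into cubes $B$ of $L^k$ pixels, leaving out a set of measure at most $kL/N$. The strong law for the block averages gives, almost surely for all $\psi$ and $L$,

$$\limsup_{N\to\infty}\sum_B\Big|\int_B\psi_0(\xi^N)\,\mathrm dx\Big|\le\|\psi_0\|_\infty L^{-k/2}.$$

Let $\omega(f):=\sum_B|B|^{-1}\int_B\int_B|f(x)-f(x')|\,\mathrm dx\,\mathrm dx'$. Then $\omega(g)\to0$, and the Poincaré inequality gives $\omega(w_N)\le CLN^{-1}\operatorname{TV}(w_N)\to0$. For bounded Lipschitz $\varphi$ we may therefore replace $\varphi(g,w_N)$ by its block averages and obtain

$$\limsup_{N\to\infty}\Big|\int_\Omega\varphi(g,w_N)\psi_0(\xi^N)\,\mathrm dx\Big|\le\|\varphi\|_\infty\|\psi_0\|_\infty L^{-k/2}.$$

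Letting $L\to\infty$ shows that every limit distribution has the claimed product form. □

We call $W$ a *limit* of $(w_N)$. For continuous $\varphi$ and $t_N\to t$, the lemma yields

$$\int\varphi(g,w_N)u_0\to\mathbb E[\varphi(G,W)G],\qquad\int\varphi(g,w_N)(u_0-t_N)^2\to\mathbb E\big[\varphi(G,W)((G-t)^2+s)\big].\tag{2}$$

*Remark 1.* Thus the noise adds $s$ to every indicator function $(g-c_\sigma)^2$. Such a common shift does not change the minimizers of $E_{\mathrm{MS}}$, cf. [2, Remark 2]. It does pull $u$ towards $\frac12$, however. The soft formula then moves the grey values towards each other, which pulls $u$ further.

For bounded random variables $P$ and $U=(U_1,\dots,U_n)$, jointly distributed with $G$, we put $V_i:=2U_i-1$ and define

$$\Phi_s[P]:=\min_{t\in\mathbb R}\mathbb E\big[P^2((G-t)^2+s)\big],\qquad J_s[U]:=\sum_\sigma\Phi_s[p_\sigma(U)].$$

Summing the weights shows

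$$J_s[U]=J_0[U]+2^{-n}s\,\mathbb E\prod_i(1+V_i^2).\tag{3}$$

Let $C_\sigma$ be an optimal $t$ in $\Phi_s[p_\sigma(U)]$. We also need the derivative along rays from the collapsed state,

$$R_s[U]:=\sum_\sigma\mathbb E\big[r_\sigma(U)((G-C_\sigma)^2+s)\big],\qquad r_\sigma(u):=\sum_i(u_i-\tfrac12)\,\partial_{u_i}\big(p_\sigma(u)^2\big).$$

On $[0,1]^n$ we have $|r_\sigma|\le np_\sigma$, so the choice of $C_\sigma$ is irrelevant if $p_\sigma(U)\equiv0$.

**Lemma 2.** *(a) There is $K$, independent of $N$ and $\nu$, such that every partial minimizer satisfies*

$$\nu\operatorname{TV}(u)\le-R^N\le K,\qquad R^N:=\sum_\sigma\int_\Omega r_\sigma(u)(u_0-c_\sigma)^2\,\mathrm dx.\tag{4}$$

*(b) Let $\operatorname{TV}(u_N)=o(N)$, let $c_N$ minimize $E[u_N,\cdot]$ and let $U$ be a limit of $(u_N)$. Then the integral in (1) tends to $J_s[U]$ and $R^N\to R_s[U]$. Moreover, $c_{N,\sigma}\to C_\sigma$ whenever $p_\sigma(U)\not\equiv0$.*

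*Proof.* Replace $u_i$ by $\frac12+\lambda(u_i-\frac12)$. As a function of $\lambda\in[0,1]$ the energy is minimal at $1$, so its derivative there is nonpositive. Summing over $i$ gives the first inequality in (4).

For optimal grey values, Jensen's inequality gives $c_\sigma^4\int p_\sigma^2\le\int p_\sigma^2u_0^4$. Since $|\Omega|=1$, it follows that

$$\int p_\sigma(u_0-c_\sigma)^2\le2\int p_\sigma u_0^2+2c_\sigma^2\|p_\sigma\|_2\le4\|p_\sigma u_0^2\|_2.\tag{5}$$

This bounds $R^N$. In (b), the terms with $p_\sigma(U)\not\equiv0$ converge by (2). The others tend to zero by (5) and uniform integrability. □

## 3 Collapse of 2-phase segmentation

In this section $n=1$, except in Lemma 5. We write $c_\pm=m\pm d$, $y:=G-m$ and $f_\pm:=(G-c_\pm)^2+s$. Then

$$U^2f_++(1-U)^2f_-=\tfrac12(1+V^2)(y^2+d^2+s)-2dVy.\tag{6}$$

The pointwise minimum is attained only at $U=f_-/(f_++f_-)$. Therefore the infimum of $J_s$ over $[0,1]$-valued $U$ equals the infimum of

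$$F(c):=\mathbb E\frac{f_+f_-}{f_++f_-}=\frac12\,\mathbb E\Big[y^2+d^2+s-\frac{4d^2y^2}{y^2+d^2+s}\Big].\tag{7}$$

The collapsed state has the energy $J_s[\frac12]=\frac12(D_2^2+s)$. We define the *critical variance*

$$s_*(g):=\inf\{s>0\mid U\equiv\tfrac12\text{ minimizes }J_s\}.\tag{8}$$

By (3), $U\equiv\frac12$ is the only minimizer for $s>s_*$, and it is not a minimizer for $s<s_*$.

**Lemma 3.** *We have $s_*\le3D_2^2$. If $s>s_*$, then*

$$\theta:=\mathbb E\frac{(G-\bar g)^2}{(G-\bar g)^2+s}<\frac14.\tag{9}$$

*Proof.* Put $\tau:=(m-\bar g)^2$, so that $\mathbb Ey^2=D_2^2+\tau$. The fraction on the right of (7) is concave in $y^2$. Hence

$$2F(c)-2J_s[\tfrac12]\ge\tau+d^2-\frac{4d^2(D_2^2+\tau)}{D_2^2+\tau+d^2+s}=\frac{(\tau-d^2)^2+\tau(D_2^2+s)+d^2(s-3D_2^2)}{D_2^2+\tau+d^2+s},$$

which is nonnegative for $s\ge3D_2^2$. For $m=\bar g$ the left side equals $d^2\big(1-4\mathbb E\frac{y^2}{y^2+d^2+s}\big)$. Letting $d\to0$ gives $\theta\le\frac14$ for all $s>s_*$. Since $\theta$ is strictly decreasing in $s$, (9) follows. □

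To exclude all other fixed points, we need $J_s$ to increase along rays from $\frac12$. This holds with the same constant if the $L^2$ norm is replaced by the $L^4$ norm.

**Lemma 4.** *If $s\ge3D_4^2$, then $R_s[U]>0$ for every $[0,1]$-valued $U\not\equiv\frac12$.*

*Proof.* Let $m\pm d$ be optimal for $U$ and put $q:=\mathbb EV^2>0$. By (6), optimality in $d$ means $2\mathbb E[Vy]=d(1+q)$. Thus

$$R_s[U]=\mathbb E[V^2(y^2+d^2+s)]-2d\,\mathbb E[Vy]=\mathbb E[V^2y^2]+sq-d^2.\tag{10}$$

Using $\mathbb E[V^2y^2]\ge(\mathbb E[Vy])^2$ we get

$$R_s[U]\ge sq-\tfrac14d^2(1-q)(3+q).\tag{11}$$

If $U$ is constant, then $d=0$ or $q=1$, and we are done. Otherwise put $a:=\|U\|_2$ and $b:=\|1-U\|_2$. By symmetry we may assume $0<a\le b$. Set

$$\alpha:=\frac Ua,\qquad\beta:=\frac{1-U}b,\qquad\kappa:=\mathbb E[\alpha\beta]\in[0,1),\qquad z:=\frac{1-\kappa}2,\qquad\delta:=b-a.$$

Expanding $\|U\pm(1-U)\|_2^2$ gives

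$$1=(a+b)^2-4abz=\delta^2+4ab(1-z),\qquad q=\delta^2+4abz,\qquad 1-q=4ab\kappa.\tag{12}$$

For every $t$ we have $2d=\mathbb E[(G-t)(\alpha-\beta)(\alpha+\beta)]$. Moreover, $\|\alpha-\beta\|_2^2=4z$ and

$$\|\alpha+\beta\|_4^2\le\|\alpha+\beta\|_2\|\alpha+\beta\|_\infty\le2\sqrt{1-z}/a.$$

Hölder's inequality therefore gives $d^2\le2D_4^2z\sqrt{1-z}/a$. The first identity in (12) implies $(a+b)\sqrt{1-z}\le1$, and so $2b\sqrt{1-z}\le1+\delta$. Together,

$$\tfrac14d^2(1-q)\le D_4^2\,z\kappa(1+\delta).\tag{13}$$

Now put $e:=\kappa\delta^2\in[0,1]$. By (12), $q=(z+e)/(1-z)$, and hence

$$\frac{3q}{3+q}=z+\frac{(3-z)e+2z^2}{3-2z+e}\ge z+\frac e2.$$

On the other hand, since $z>0$,

$$z\kappa(1+\delta)=z-2z^2+\kappa z\delta\le z-2z^2+\tfrac12\kappa z^2+\tfrac12e<z+\tfrac12e.$$

Inserting both estimates into (13) and (11) yields $R_s[U]>(s-3D_4^2)q\ge0$. □

These lemmas will give $u_N\to\frac12$. This alone says nothing about the segmentation, since an arbitrarily small deviation from $\frac12$ can have the correct sign. The next lemma closes this gap.

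**Lemma 5.** *Let $n$ be arbitrary and assume (9). Let $(u_N,c_N)$ be non-collapsed partial minimizers for weights $\nu_N$, with $\|v_N\|_2\to0$. Then $\Delta_N:=\max_\sigma c_{N,\sigma}-\min_\sigma c_{N,\sigma}$ tends to zero and $N\nu_N=O(\Delta_N)$.*

*Proof.* We drop the index $N$ and put

$$Y:=u_0-\bar u_0,\qquad\gamma_\sigma:=c_\sigma-\bar u_0,\qquad\rho^2:=\int|v|^2Y^2,\qquad b:=\int vY\in\mathbb R^n.$$

Then $|b|\le\rho$ and $\int|v|^2|Y|\le\rho\|v\|_2$. Also $\rho\to0$, because $v$ is bounded and $Y$ is bounded in $L^4$. The weights satisfy

$$4^np_\sigma^2=1+2\sigma\cdot v+O(|v|^2),\qquad4^nr_\sigma=2\sigma\cdot v+O(|v|^2),\qquad\sum_\sigma r_\sigma\ge2^{1-n}|v|^2.$$

The soft formula thus gives $\gamma_\sigma=2\sigma\cdot b+O(\rho\|v\|_2)$. We expand $(Y-\gamma_\sigma)^2$ in (4) and use $\sum_\sigma(\sigma\cdot b)^2=2^n|b|^2$ to obtain

$$2^{1-n}(\rho^2-4|b|^2)+\nu\operatorname{TV}(u)\le C\rho^2\|v\|_2.\tag{14}$$

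If $\rho=0$, then $v$ is constant by (14). As $\int Y^2\to D_2^2+s$, this constant is zero for large $N$, and the pair is collapsed. Hence $\rho>0$, and (14) gives $|b|/\rho\ge\frac12-o(1)$. Since $\Delta=4\sum_i|b_i|+o(\rho)$, we conclude $\rho\le\Delta\le C\rho$ for large $N$. In particular $\Delta\to0$.

Suppose that $N\nu/\Delta\to\infty$ along a subsequence. By (14), $w:=v/\rho$ satisfies $\operatorname{TV}(w)\le C\rho/\nu=o(N)$. Lemma 1, applied to $(\arctan w_i)_i$, gives a limit $W$ with values in $[-\infty,\infty]^n$. We have $\int|w|^2Y^2=1$. Applying (2) to $\min\{|w|^2,M\}$ and letting $M\to\infty$ gives

$$\mathbb E\big[|W|^2((G-\bar g)^2+s)\big]\le1.$$

So $W$ is finite, and $wY$ converges in distribution to $W(G-\bar g+\Xi)$. Being bounded in $L^2$, it is uniformly integrable. Thus $b/\rho\to\mathbb E[W(G-\bar g)]$. The Cauchy-Schwarz inequality now gives $\frac14\le|\mathbb E[W(G-\bar g)]|^2\le\theta$, contradicting (9). □

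**Theorem 2.** *Let $n=1$. Almost surely there is $L$ such that for all $N\ge L$ and $\nu\ge L/N$:*

*(a) If $s>s_*(g)$, in particular if $s>3D_2^2$, the collapsed pair is the only global minimizer of $E$.*

*(b) If $s>3D_4^2$, the collapsed pair is the only partial minimizer of $E$.*

*Proof.* Otherwise there are non-collapsed global, respectively partial, minimizers with $N\to\infty$ and $N\nu_N\to\infty$. By (4), $\operatorname{TV}(u_N)=o(N)$. Let $U$ be a limit and apply Lemma 2. In case (a), comparison with the collapsed pair gives $J_s[U]\le J_s[\frac12]$. In case (b), (4) gives $R_s[U]\le0$. By (8) or Lemma 4, $U\equiv\frac12$, so $\|v_N\|_2\to0$. In both cases $s>s_*$, so Lemmas 3 and 5 give $N\nu_N\to0$, a contradiction. □

*Remark 2.* In case (b), exact alternating minimization reaches the collapsed pair in finitely many steps from any initial grey values. To see this, let $u^j$ minimize $E[\cdot,c^{j-1}]$ and let $c^j$ minimize $E[u^j,\cdot]$. For large $N$ the image is not constant, so $u^j\not\equiv0,1$ and the $c^j$ are bounded. The $u^j$ are bounded in $BV$. The energies decrease and $E[u^{j+1},c^{j+1}]\le E[w,c^j]$ for all $w$, so every accumulation point is a partial minimizer. Hence $c^j\to(\bar u_0,\bar u_0)$.

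Let $t_j$ be the best constant for $E[\cdot,c^j]$. Then $t_j\to\frac12$. The derivative $h_j$ of the fidelity integrand at $t_j$ has mean zero and tends to zero uniformly. Convexity and the Poincaré inequality give

$$E[w,c^j]-E[t_j,c^j]\ge(\nu-C\|h_j\|_\infty)\operatorname{TV}(w).$$

For large $j$, therefore, $u^{j+1}$ is constant, $c^{j+1}=(\bar u_0,\bar u_0)$ and $u^{j+2}\equiv\frac12$.

Theorem 2 leaves open whether a smaller weight could help. For unbounded noise, such as Gaussian noise, it cannot.

**Theorem 3.** *Let $n=1$, let the noise distribution have unbounded support and let $\nu_N>0$ be arbitrary. Suppose that $(u_N,c_N)$ are global minimizers and $s>s_*(g)$, or that they are partial minimizers and $s>3D_4^2$. Then, almost surely, no subsequence of $\Sigma_N:=\{u_N>\frac12\}$ converges in measure to a set $A$ with $0<|A|<1$.*

*Proof.* Suppose one does. Then $\int u_N^2$ and $\int(1-u_N)^2$ stay away from zero, so $m_N$ and $d_N$ are bounded. Identity (10), with $u_0$ in place of $G$ and $0$ in place of $s$, turns (4) into

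$$\nu_N\operatorname{TV}(u_N)\le d_N^2.$$

In particular $d_N\neq0$ for large $N$. If $N\nu_N/|d_N|\to\infty$ along a subsequence, then $\operatorname{TV}(u_N)=o(N)$. As in the previous proof we get $\|v_N\|_2\to0$, and this contradicts Lemma 5. Hence $N\nu_N\le L|d_N|$ for some $L$.

After changing the sign of the image if necessary, the noise is unbounded above. Let $S_N$ be $\Sigma_N$ if $d_N>0$ and its complement otherwise. By Theorem 1, $S_N$ minimizes

$$\nu_N\operatorname{Per}(S)-4|d_N|\int_S(u_0-m_N)\,\mathrm dx.$$

Let $Q$ be a pixel on which $\xi^N>M:=kL+\|g\|_\infty+\sup_N|m_N|$. Comparing $S_N$ with $S_N\cup Q$ gives

$$4|d_N|kL\,|Q\setminus S_N|\le\nu_N\operatorname{Per}(Q)\le2kN\nu_N|Q|\le2kL|d_N||Q|.$$

So $S_N$ contains at least half of every such pixel. Choose a continuous $0\le\psi\le\chi_{(M,\infty)}$ with $\mathbb E\psi(\Xi)>0$. Lemma 1 with $w_N(x)=x$ gives

$$\liminf_{N\to\infty}\int_{S_N}\varphi\,\mathrm dx\ge\tfrac12\mathbb E\psi(\Xi)\int_\Omega\varphi\,\mathrm dx$$

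for all nonnegative $\varphi\in C(\bar\Omega)$. Thus every limit in measure of the sets $S_N$ has full measure. But a subsequence converges to $A$ or to $\Omega\setminus A$. □

## 4 Multiphase segmentation

For more than two phases we use a hidden convexity. Once the grey values are eliminated, enough noise makes the fidelity term convex in each $U_i$.

**Lemma 6.** *If $s\ge3D_\infty^2$, then $\Phi_s$ is convex on the space of bounded real random variables.*

*Proof.* On a line through the origin, $\Phi_s$ is a nonnegative multiple of a square. On any other line it is smooth. At $P\not\equiv0$, let $t$ be optimal and put $e:=G-t$. Eliminating $t$ from the Hessian gives

$$\frac{\mathrm d^2}{\mathrm d\lambda^2}\Big|_{\lambda=0}\Phi_s[P+\lambda H]=2\,\mathbb E[H^2(e^2+s)]-8\,\frac{(\mathbb E[PHe])^2}{\mathbb EP^2}.$$

Let $\mathbb E_P$ be the expectation with density $P^2/\mathbb EP^2$. Then $\mathbb E_Pe^2$ is the variance of $G$ under this density, so it is at most $D_\infty^2$. By the inequalities of Cauchy-Schwarz and Jensen,

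$$\frac{(\mathbb E[PHe])^2}{\mathbb EP^2}\le\mathbb E[H^2(e^2+s)]\;\mathbb E_P\frac{e^2}{e^2+s}\le\mathbb E[H^2(e^2+s)]\,\frac{D_\infty^2}{D_\infty^2+s}.$$

The last factor is at most $\frac14$, so the second derivative is nonnegative. □

**Theorem 4.** *Let $s>3D_\infty^2$. For every $n$, there is almost surely an $L$ such that for $N\ge L$ and $\nu\ge L/N$ the collapsed pair is the only partial minimizer of the $2^n$-phase energy (1).*

*Proof.* Put $s_0:=3D_\infty^2$. Given a $[0,1]^n$-valued $U$, let $U^{i,\lambda}$ result from replacing $V_i$ by $\lambda V_i$, where $\lambda\in\mathbb R$. Each $p_\sigma(U^{i,\lambda})$ is affine in $\lambda$, and changing the sign of $\lambda$ permutes the labels. By Lemma 6, $J_{s_0}[U^{i,\lambda}]$ is convex and even in $\lambda$, hence nondecreasing for $\lambda\ge0$. By (3),

$$J_s[U^{i,\lambda}]-J_s[U]\ge2^{-n}(s-s_0)(\lambda^2-1)\,\mathbb EV_i^2\qquad\text{for }\lambda\ge1.$$

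Freezing the grey values at $C_\sigma$ can only increase the left side, and leaves it zero at $\lambda=1$. Differentiating from the right at $\lambda=1$ and summing over $i$ gives

$$R_s[U]\ge2^{1-n}(s-s_0)\,\mathbb E|V|^2.$$

This replaces Lemma 4 in the proof of Theorem 2(b). The rest of that proof holds for every $n$. □

With two phases, the failure is caused by the grey value update. With more phases, noise destroys the segmentation even when the true grey values are known. We call weights *admissible* if $\nu_N\to0$ and $N\nu_N\to\infty$, and we extend (7) by

$$F(c):=\int_\Omega\min_{w\in[0,1]^n}\sum_\sigma p_\sigma(w)^2\big((g-c_\sigma)^2+s\big)\,\mathrm dx.$$

**Lemma 7.** *Let the weights be admissible, let $c_N\to c$ and let $u_N$ minimize $E[\cdot,c_N]$. Then $E[u_N,c_N]\to F(c)$ and $\operatorname{TV}(u_N)=o(N)$. Every limit $U$ of $(u_N)$ minimizes $\sum_\sigma p_\sigma(\cdot)^2((G-c_\sigma)^2+s)$ almost surely.*

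*Proof.* For fixed $w\in BV(\Omega;[0,1]^n)$, (2) gives $E[w,c_N]\to\int\sum_\sigma p_\sigma(w)^2((g-c_\sigma)^2+s)$. By density in $L^1$, the infimum of these limits is $F(c)$. So $\limsup E[u_N,c_N]\le F(c)$, and in particular $\operatorname{TV}(u_N)=o(N)$. Along a subsequence with limit $U$, the fidelity term tends to $\mathbb E\sum_\sigma p_\sigma(U)^2((G-c_\sigma)^2+s)\ge F(c)$. Hence equality holds. □

Consider the affine functions $\ell_i(t):=\sum_\sigma\sigma_i(2tc_\sigma-c_\sigma^2)$. Each $\ell_i(c_\tau)$ is a nonzero polynomial in $c$, so the hypothesis on $c$ in the next theorem holds for almost all grey values.

**Theorem 5.** *Let $g$ take its values among fixed grey values $c_\sigma$, and assume $\ell_i(c_\tau)\ne0$ for all $i$ and $\tau$. There is $s_1=s_1(c)$ with the following property. For $s>s_1$ and admissible weights, global minimizers $u_N$ of $E[\cdot,c]$ almost surely satisfy*

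$$\operatorname{sgn}(u_{N,i}-\tfrac12)\to\operatorname{sgn}\ell_i(g)\quad\text{in measure}.$$

*In particular, at most $n+1$ of the $2^n$ phases survive thresholding in the limit.*

*Proof.* By Lemma 7, a limit $U$ satisfies $V_i=(h_--h_+)/(h_-+h_+)$, where

$$h_\pm:=\sum_{\sigma:\,\sigma_i=\pm1}\big((G-c_\sigma)^2+s\big)\prod_{j\ne i}\Big(\frac{1+\sigma_jV_j}2\Big)^2.$$

The denominator is at least $2^{2-n}s$, while $s$ cancels in the numerator. Hence $|V|=O(1/s)$, and then $h_--h_+=4^{1-n}\ell_i(G)+O(1/s)$, with constants depending only on $c$. For large $s$ we obtain $V_i\,\ell_i(G)>0$, which implies the convergence. Each $\ell_i$ changes sign at most once, so at most $n+1$ sign vectors occur. □

For example, the four grey values $c_\sigma=2\sigma_1+\sigma_2$ give $\ell_1(t)=16t$ and $\ell_2(t)=8t$. Only two phases survive.

## 5 Recovery of binary images

We now turn to the other side of the thresholds. Let $n=1$ and $g=\chi_A$ with $\mu:=|A|\in(0,1)$. Since $s_*$ only depends on the distribution of $g$, we write $s_*(\mu)$. We say that sets $\Sigma_N$ *recover* $A$ if

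$$\min\{|\Sigma_N\triangle A|,\ |\Sigma_N\triangle(\Omega\setminus A)|\}\to0.$$

**Theorem 6.** *For admissible weights, the following holds almost surely.*

*(a) If $s<s_*(\mu)$, the sets $\{u_N>\frac12\}$ of global minimizers of $E$ recover $A$.*

*(b) There is an absolute constant $\mu_0>0$ such that, if $\mu<\mu_0$ and $s\le\frac14\sqrt\mu$, then $E$ has local minimizers for large $N$ whose sets $\{u_N>\frac12\}$ recover $A$.*

*(c) For every $s$, the sets of joint global minimizers of $E_{\mathrm{MS}}$ recover $A$.*

*Proof.* For (a) and (b) it suffices to show that every limit has the form $U=f_-/(f_++f_-)$, for grey values with $d\ne0$ and $0<m<1$. Indeed, $U-\frac12$ then has the sign of $d(G-m)$, which is nonzero and differs between $\{G=1\}$ and $\{G=0\}$.

(a) By Lemmas 2 and 7, a limit satisfies $J_s[U]\le\inf F<J_s[\frac12]$. Since $\frac12$ is the best constant, $U$ is not constant. Its optimal grey values satisfy $F(C)\le J_s[U]\le\inf F$, so $U=f_-/(f_++f_-)$ with $c=C$. Thus $C_+\ne C_-$. As $0<U<1$, both weighted means $C_\pm$ lie in $(0,1)$.

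(b) Let $\mathcal K:=\{c\mid|c_+-1|\le\frac12,\ |c_-|\le\sqrt\mu\}$. For $\mu<\frac14$, every $c\in\mathcal K$ has $d\neq0$ and $0<m<1$. Write $s=\kappa\sqrt\mu$ and $c_-=\tau\sqrt\mu$. On $\Omega\setminus A$ we use $f_+f_-/(f_++f_-)=f_--f_-^2/(f_++f_-)$. This gives

$$\frac{F(c)-s}{\mu}=\tau^2-\frac{\kappa^2}{c_+^2}+\frac{(1-c_+)^2}{1+(1-c_+)^2}+O(\sqrt\mu),$$

uniformly for $c\in\mathcal K$ and $\kappa\le\frac14$. The main term equals $-\kappa^2$ at $c=(1,0)$ and is at least $\frac15-4\kappa^2$ on $\partial\mathcal K$. The difference is at least $\frac1{80}$, so $F(1,0)<\min_{\partial\mathcal K}F$ for small $\mu$.

By Lemma 7, $\min_uE[u,\cdot]\to F$ uniformly on $\mathcal K$. For large $N$, a minimizer of $E$ subject to $c\in\mathcal K$ therefore has $c_N$ in the interior, and so it is a local minimizer. Lemma 7 also shows that its limits have the required form.

(c) For a set $A'$ of finite perimeter, (2) gives $E_{\mathrm{MS}}[A',(1,0)]\to s+|A\triangle A'|$. Hence

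$$\limsup_{N\to\infty}\min E_{\mathrm{MS}}\le s.\tag{15}$$

So the minimizing sets have perimeter $o(N)$. By Lemma 2(b), a limit $U$ of their characteristic functions satisfies $J_s[U]\le s$. Since $U$ is binary, (3) gives $J_0[U]=0$. Thus $G$ is constant on $\{U=1\}$ and on $\{U=0\}$, which means $U=G$ or $U=1-G$. □

*Remark 3.* Let $(\Sigma,c)$ minimize $E_{\mathrm{MS}}$ and let $u$ minimize $E[\cdot,c]$. By Theorem 1, $(\{u>\frac12\},c)$ also minimizes $E_{\mathrm{MS}}$, so $(u,c)$ is a fixed point of the scheme with the hard formula. By (c), that scheme has correct fixed points at every noise level. Theorem 2(b) shows that this is false for the soft formula.

## 6 Extremal examples

Finally, we evaluate the critical variance for balanced images and for small objects, which shows that our bounds are sharp.

**Proposition 1.** *We have $\mu(1-\mu)\le s_*(\mu)\le3\mu(1-\mu)$. Moreover, $s_*(\frac12)=\frac34$, and $s_*(\mu)/\mu\to1$ as $\mu\to0$.*

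*Proof.* Here $D_2^2=\mu(1-\mu)$. The upper bound is Lemma 3, and the lower bound follows from $J_s[G]=s$. For $\mu=\frac12$ we have $\theta=1/(1+4s)$, so Lemma 3 also gives $s_*\ge\frac34$.

For the limit, fix $0<\eta<\frac12$ and put $s:=\mu/(4\eta^2)$. We show that $\frac12$ minimizes $J_s$ for small $\mu$. By (7) it suffices to consider $U=a$ on $A$ and $U=b$ elsewhere. With $\alpha:=a-\frac12$ and $\beta:=b-\frac12$, (3) gives

$$J_s[U]-J_s[\tfrac12]\ge J_0[U]-\tfrac12\mu(1-\mu)+2s(1-\mu)\beta^2.$$

This is nonnegative if $|\beta|\ge\eta$. If $|\beta|\le\eta$, we write $J_0[U]=\mu(1-\mu)\big(T(a,b)+T(1-a,1-b)\big)$, where

$$T(a,b):=\frac{a^2b^2}{\mu a^2+(1-\mu)b^2}\ge a^2-\mu\Big(\frac{a^4}{b^2}-a^2\Big).$$

The sum of the two expressions multiplying $\mu$ is smooth for $|\beta|\le\eta$. It is even in $(\alpha,\beta)$ and vanishes at the origin, so it is at most $C_\eta(\alpha^2+\beta^2)$. Using $s\ge\mu$ we obtain

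$$J_s[U]-J_s[\tfrac12]\ge\mu(1-\mu)(2-C_\eta\mu)(\alpha^2+\beta^2),$$

which is nonnegative for small $\mu$. Now let $\eta\to\frac12$. □

*Remark 4.* For $\mu=\frac12$ we have $3D_2^2=3D_4^2=3D_\infty^2=\frac34=s_*$. By Theorem 6(a), the constant 3 cannot be lowered in either part of Theorem 2. The same holds for Theorem 4 and every $n$. Indeed, taking $u_2=\dots=u_n=\frac12$ and grey values that depend only on $\sigma_1$ reduces (1) to a multiple of the 2-phase energy with weight $2^{n-1}\nu$. So for $s<\frac34$, admissible weights and large $N$, the collapsed pair is not a global minimizer.

*Remark 5.* We have $D_r^2\le\mu^{2/r}$. Letting $\mu\to0$, Proposition 1 and Theorem 6(a) show that $3D_2^2$ in Theorem 2(a) cannot be replaced by $CD_r^2$ for any $r<2$ and any constant $C$. Likewise, Theorem 6(b) shows that $3D_4^2$ in Theorem 2(b) cannot be replaced by $CD_r^2$ for any $r<4$. We do not know whether the exponent $\infty$ is necessary in Theorem 4.

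Small objects also determine how far joint minimization of $E$ can be from joint minimization of $E_{\mathrm{MS}}$. Without the perimeter term, the inequality below is the known comparison between fuzzy and hard 2-means, cf. [15].

**Theorem 7.** *Let $n=1$, let $u_0$ be any bounded image and let $\nu>0$. If $(u,c)$ is a global minimizer of $E$, then*

$$E_{\mathrm{MS}}[\{u>\tfrac12\},c]\le2\min_{\Sigma,c'}E_{\mathrm{MS}}[\Sigma,c'].$$

*The factor 2 is optimal, even if the grey values are refitted after thresholding.*

*Proof.* The function $\phi(t):=\min\{\max\{2t-\frac12,0\},1\}$ is 2-Lipschitz and satisfies $\phi(t)\le2t^2$ and $1-\phi(t)\le2(1-t)^2$. Theorem 1 and the coarea argument of [3] give

$$E_{\mathrm{MS}}[\{u>\tfrac12\},c]\le\int_0^1E_{\mathrm{MS}}[\{\phi(u)>t\},c]\,\mathrm dt\le2E[u,c]\le2\min E_{\mathrm{MS}}.$$

For optimality, fix $\eta>0$ and take $g=\chi_A$, $s=(1+\eta)\mu$ and admissible weights. For small $\mu$, Proposition 1 gives $s>s_*$. By Theorem 2(a), the thresholded set is then empty for large $N$. With the best grey value its energy is $\int(u_0-\bar u_0)^2$, which tends to $s+\mu(1-\mu)$. By (15), the ratio is asymptotically at least $1+(1-\mu)/(1+\eta)$, and this is arbitrarily close to 2. □

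## References

1. Mumford, D., Shah, J.: Optimal approximations by piecewise smooth functions and associated variational problems. Communications on Pure and Applied Mathematics **42** (1989) 577–685
2. Berkels, B.: An unconstrained multiphase thresholding approach for image segmentation. In: Scale Space and Variational Methods in Computer Vision. Volume 5567 of LNCS. (2009) 26–37
3. Chan, T.F., Esedoḡlu, S., Nikolova, M.: Algorithms for finding global minimizers of image segmentation and denoising models. SIAM Journal on Applied Mathematics **66**(5) (2006) 1632–1648
4. Chambolle, A.: Total variation minimization and a class of binary MRF models. In: Energy Minimization Methods in Computer Vision and Pattern Recognition. Volume 3757 of LNCS. (2005) 136–152
5. Vese, L.A., Chan, T.F.: A multiphase level set framework for image segmentation using the Mumford and Shah model. International Journal of Computer Vision **50**(3) (2002) 271–293
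6. Berkels, B., Effland, A., Rumpf, M.: A posteriori error control for the binary Mumford-Shah model. arXiv:1505.05284 (2015)
7. Aue, A., Lee, T.C.M.: On image segmentation using information theoretic criteria. arXiv:1203.2087 (2012)
8. Caroccia, M., Chambolle, A., Slepčev, D.: Mumford-Shah functionals on graphs and their asymptotics. arXiv:1906.09521 (2019)
9. Bezdek, J.C.: Pattern Recognition with Fuzzy Objective Function Algorithms. Plenum Press, New York (1981)
10. Krinidis, S., Chatzis, V.: Fuzzy energy-based active contours. IEEE Transactions on Image Processing **18**(12) (2009) 2747–2755
11. Yu, J., Cheng, Q., Huang, H.: Analysis of the weighting exponent in the FCM. IEEE Transactions on Systems, Man, and Cybernetics, Part B **34**(1) (2004) 634–639
12. Costa, E., Thompson, J.R.J.: Spectrally tuned bandwidth selection for kernel fuzzy relational clustering. arXiv:2607.03117 (2026)
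13. Rose, K., Gurewitz, E., Fox, G.C.: Statistical mechanics and phase transitions in clustering. Physical Review Letters **65**(8) (1990) 945–948
14. Felix Arredondo, F.J., Ucan Puc, M.A., Astengo Nouguez, C.: K-means as the zero-temperature limit of normalized RBF assignments: Rates, trajectories, and exact recovery with entmax. arXiv:2603.04625 (2026)
15. Blömer, J., Brauer, S., Bujna, K.: A theoretical analysis of the fuzzy K-means problem. In: IEEE International Conference on Data Mining. (2016)
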